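# An Exponential Horizon Threshold for Concave Value Function Extensions in Delivery Slot Pricing with a Price Cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lebedev, Goulart and Margellos gave conditions, involving a small customer arrival probability, under which the value function of logit delivery slot pricing has a concave extension. We determine how far this conclusion extends. Suppose that there are at least two slots, that slots are withdrawn only when full, and that the profit on an extra order at the maximum price lies between two positive constants. For every such delivery cost, convex or not, concave extensibility fails whenever the expected number of remaining customers lies between a constant and an exponential function of the smallest slot capacity. It then returns permanently. For slots of distinct popularity and a common even capacity, we find the horizon of return up to a factor $1+o(1)$ as the capacity grows. This asymptotic threshold does not depend on the cost. Two examples show that concavity may never return under mixed logit demand, or if slots can be closed at will.

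## 1 Introduction

### 1.1 Concavity and the Booking Horizon

An online grocer can steer demand by pricing its delivery time slots. The optimal prices solve a dynamic program (DP) whose state space is too large to enumerate, so the shape of its value function matters for the choice of an approximation.

Lebedev, Goulart and Margellos [1] showed that this value function approaches an explicit affine fixed point as the horizon grows. They also showed that it is concave extensible if the delivery cost is convex and a further assumption holds, which they justify by taking the arrival probability $\lambda$ small. A later version [2, Theorem 2] also requires a small $\lambda$, and the upper bounds of the algorithm in [3] rely on this concavity. The admissible $\lambda$ may depend on the number $\bar t$ of time steps. This leaves open whether concavity survives when the expected number of customers, $\lambda\bar t$, is large.

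We answer this question when profit margins at the price cap lie between two positive constants. Once the capacities exceed a constant, the conclusion of [1] forces $\lambda\bar t=O(1)$, whatever the cost. Hence neither a stronger convexity assumption nor a finer time grid can extend it. On the other hand, the value function is concave extensible at all sufficiently long horizons, even for non-convex costs. Consider one area and two slots of large even capacity $\bar n$, with logit weights $v_1<v_2$ at the cap. Concavity returns when the number of remaining steps reaches

$$
(1+o(1))\,\frac{1+(1-\lambda)v_1}{\lambda v_1}\,\big(\bar n-1+\sqrt{\bar n-1}\big)\,(1+v_1)^{\bar n/2}.
$$

The closest work outside [1]–[3] concerns stock-out substitution at fixed prices. Mahajan and van Ryzin [4] showed that profit need not be quasiconcave in the inventory, so the possibility of non-concavity is not new. Expected sales do have diminishing returns under logit choice [5] and under Markov chain choice [6, Theorem 3]. That property does not control the directions used here, in which one coordinate rises while another falls. Gaussian approximations of the optimal assortment value [7] have bounded additive error, which is too coarse near the fixed point. Our contributions are the failure for every admissible cost, the return, and its threshold.

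Section 2 recalls the model and Section 3 states the results. Section 4 proves them from lemmata established in the Appendix. Section 5 gives numerical instances and Section 6 concludes.

### 1.2 Notation

We write $1_i$ for a unit vector, $|y|$ for the sum of the entries of $y$, and $\|\cdot\|$ for the supremum norm. Vector inequalities are componentwise.

## 2 Revenue Management Problem Formulation

### 2.1 Problem Statement

Let $A$ be a finite set of areas, let $S=\{1,\dots,\bar s\}$ with $\bar s\ge2$ be the set of slots, and put $I=A\times S$. The vector of accepted orders lies in $X=\{x\in\mathbb Z^I:0\le x\le\bar x\}$, where all capacities $\bar x_i$ are positive. Put $N=|\bar x|$.

At each step $t\in T=\{1,\dots,\bar t\}$, a customer arrives with probability $\lambda\in(0,1)$. She belongs to area $a$ with probability $\pi(a)>0$ and chooses slot $s$ with probability

$$
\Pi_{a,s}(d)=\frac{\exp(\beta_c+\beta_s-b\,d_{a,s})}{1+\sum_{j\in S}\exp(\beta_c+\beta_j-b\,d_{a,j})},\qquad b>0 .
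$$

With the remaining probability $\Pi_{a,0}(d)$ she leaves.

A full slot has charge $\infty$, which means that it is not offered. The other charges come from a menu $\mathcal D$ with $\bar d\in\mathcal D\subseteq[\underline d,\bar d]\cup\{\infty\}$. The decision set of [1] corresponds to $\mathcal D=[\underline d,\bar d]$.

### 2.2 Dynamic Programming Formulation

With order revenue $r$ and delivery cost $C:X\to\mathbb R_+$, the value function satisfies $V_{\bar t+1}=-C$ and

$$
V_t(x)=V_{t+1}(x)+\sup_d\sum_{a,s}\lambda\pi(a)\Pi_{a,s}(d)\big[r+d_{a,s}+V_{t+1}(x+1_{a,s})-V_{t+1}(x)\big],\tag{1}
$$

where the sum is over offered slots. The fixed point found in [1] is

$$
V^*(x)=(\bar d+r)|\bar x-x|-C(\bar x).
$$

Throughout, $k=\bar t+1-t$ is the number of remaining steps.

## 3 Horizon Threshold Theorem

### 3.1 Definitions

**Definition 1.** A function $f$ on an integer box is *convex extensible* if $\mathbb Ef(q)\ge f(y)$ for every point $y$ of the box and every random point $q$ of the box with mean $y$. It is *concave extensible* if $-f$ is convex extensible, as in [1].

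**Definition 2.** Let $v_s=\exp(\beta_c+\beta_s-b\bar d)$ be the *popularity* of slot $s$. For $i=(a,s)$, put

$$
\gamma_i=1+v_s,\qquad p_i=\frac{\pi(a)v_s}{1+v_s},\qquad \theta_i=\frac{\lambda p_i}{1-\lambda p_i},\qquad \tau_i=k\theta_i,
$$

$$
m_i^-=\sum_{j:\,v_j>v_s}\Big\lfloor\frac{\bar x_{a,j}}2\Big\rfloor,\qquad
m_i^+=\Big\lceil\frac12\sum_{j\ne s:\,v_j\ge v_s}\bar x_{a,j}\Big\rceil .
$$

Finally, let $h(n)=n-1+\sqrt{n-1}$.

Since $\lambda p_i\le\theta_i\le\lambda v_s$, the quantity $\tau_i$ is comparable to $\lambda k$.

### 3.2 Assumptions

**Assumption 1.** There are $0<\delta\le\Delta$ such that, whenever $x,x+1_i\in X$,
$$\delta\le\bar d+r-\big(C(x+1_i)-C(x)\big)\le\Delta .$$

**Assumption 2.** Slots are withdrawn only when full, i.e. $\infty\notin\mathcal D$.

Assumption 1 is the strict form of the margin assumption in [1]. It places no convexity requirement on $C$. Put $\delta_0=\min\{\delta,1/b\}$.

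The positive constants $c$ and $L$, and those implied by $O(\cdot)$, may change between statements. They depend only on $A,S,\pi,(v_s),b,\delta,\Delta$. In particular, they are independent of $\lambda$, $k$, $\bar x$, $\mathcal D$ and the individual cost $C$.

### 3.3 Statement of Main Results

**Theorem 1 (loss of concavity).** *Under Assumption 1, there are constants $c,L$ such that the following hold.*

*(i) Suppose that $\lambda k\ge L$ and that some $i$ has $\bar x_i\ge2$ and $\tau_i\le(\delta_0/\Delta)\gamma_i^{m_i^-}$. Then there are $x^+,x^-\in X$ with midpoint $x\in X$ such that*
$$
\tfrac12\big(V_t(x^+)+V_t(x^-)\big)-V_t(x)\ \ge\ \tfrac14\big(V^*(x)-V_t(x)\big)\ \ge\ \tfrac14\delta_0e^{-\tau_i}.
$$

*(ii) If Assumption 2 also holds, $V_t$ is not concave extensible whenever $L\le\lambda k\le\exp(c\min_i\bar x_i)$.*

*(iii) If $\delta=\Delta\le1/b$, then $V_t$ is concave extensible whenever $\lambda(k+1)\le2$.*

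By (ii), for large capacities, concave extensibility at all $t\in T$ requires $\lambda<L/\bar t$. By (iii), this order is attained for suitable affine costs. Part (i) also covers menus that allow slots to be closed.

**Theorem 2 (return of concavity).** *Under Assumptions 1 and 2, for each $\varepsilon\in(0,1)$ there is a constant $L_\varepsilon$ such that the following hold whenever $\lambda k\ge L_\varepsilon N^3$.*

*(i) If $\tau_i\ge(1+\varepsilon)h(\bar x_i)\gamma_i^{m_i^+}$ for all $i$, then $V_t$ is concave extensible.*

*(ii) If $\tau_i\le(1-\varepsilon)h(\bar x_i)\gamma_i^{m_i^-}$ for some $i$, then $V_t$ is not concave extensible.*

**Corollary 3 (sharp threshold).** *Let Assumptions 1 and 2 hold, let $v_1<\dots<v_{\bar s}$, and let all capacities equal an even number $\bar n$. Put*
$$
K=h(\bar n)\max_{a,s}\frac{(1+v_s)^{(\bar s-s)\bar n/2}}{\theta_{a,s}} .
$$
*For each $\varepsilon\in(0,1)$ and all sufficiently large $\bar n$, uniformly in $\lambda$ and $C$, the function $V_t$ is not concave extensible for $L/\lambda\le k\le(1-\varepsilon)K$, and is concave extensible for $k\ge(1+\varepsilon)K$.*

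The return of concavity can fail if the logit model is perturbed or Assumption 2 is dropped.

**Proposition 4.** *Fix $\lambda$ and a single area. In each case below, $V_t$ fails to be concave extensible for all sufficiently large $k$.*

*(i) Assumptions 1 and 2 hold and $\bar x\ge(1,2,2)$. Each customer has price sensitivity $b$ and popularities $(\omega,v,v)$, where her unobserved $\omega$ is drawn independently from a non-degenerate distribution on finitely many points of $(0,v)$.*

*(ii) $\mathcal D=\{\bar d,\infty\}$, $\bar x=(1,3)$ and $1=v_1<v_2$, and $C$ is a suitable convex extensible cost satisfying Assumption 1.*

## 4 Fixed Point Expansion and Concavity Thresholds

### 4.1 Expansion around the Fixed Point

#### 4.1.1 Shortfall Reformulation

Let $y=\bar x-x$ be the unfilled capacity, with part $y_a$ in area $a$. Define the *shortfall* $U_k(y)=V^*(x)-V_t(x)$. As $V^*$ is affine, $V_t$ is concave extensible exactly when $U_k$ is convex extensible.

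Assumption 1 gives $\delta|y|\le U_0(y)\le\Delta|y|$. Recursion (1) becomes $U_{k+1}=\mathcal BU_k$, with the monotone operator

$$
(\mathcal Bu)(y)=(1-\lambda)u(y)+\lambda\sum_a\pi(a)\inf_d\Big\{\Pi_{a,0}\,u(y)+\sum_s\Pi_{a,s}\big[\bar d-d_{a,s}+u(y-1_{a,s})\big]\Big\}.\tag{2}
$$

The value at $y$ involves only states below $y$. We may therefore apply the lemmata below on a smaller box, possibly with some zero capacities.

When all charges equal $\bar d$, one customer of area $a$ and one time step have the respective transition operators

$$
(Q_au)(y)=\frac{u(y)+\sum_{s:\,y_{a,s}>0}v_su(y-1_{a,s})}{1+\sum_{s:\,y_{a,s}>0}v_s},\qquad
P=(1-\lambda)\mathrm{Id}+\lambda\sum_a\pi(a)Q_a .
$$

Let $W_0(y)=|y|$ and $W_k=P^kW_0$. This is the expected capacity left unfilled at these charges.

**Lemma 5.** *Under Assumption 1:*

*(i) $\delta_0W_k\le U_k\le\Delta W_k$ for all $k$.*

*(ii) $W_k$ is convex extensible if $\lambda(k+1)\le2$.*

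*(iii) If Assumption 2 holds, there is $k_0=O(N/\lambda)$ such that $\|U_k\|\le1/b$ and $U_{k+1}=PU_k$ for all $k\ge k_0$.*

#### 4.1.2 Decomposition by Sets of Slots

For $\bar x_i\ge1$, put $\phi_i=U_k(1_i)>0$. Put also $\eta=N^2/(\lambda k)$. For $J\subseteq I$, let
$$
p_J=\sum_a\pi(a)\frac{\sum_{s:(a,s)\in J}v_s}{1+\sum_{s:(a,s)\in J}v_s}.
$$
Then $p_{\{i\}}=p_i$, and $p_J$ is strictly increasing under inclusion.

**Lemma 6.** *Let Assumptions 1 and 2 hold and let $\lambda k\ge LN^2$. Then $U_k=\sum_{\emptyset\ne J\subseteq I}F^J$, where:*

*(i) $F^J(y)$ depends only on $(y_i)_{i\in J}$ and on the totals $|y_a|$ of the areas meeting $J$. It vanishes if $y_i=0$ for some $i\in J$.*

*(ii) If $p_J>p_i$, then $\|F^J\|\le e^{-c\lambda k}\phi_i$.*

*(iii) For $i=(a,s)$ we have $F^{\{i\}}(y)=f_i(y_i,|y_a|-y_i)$, where $f_i(0,m)=0$, $f_i(1,0)=\phi_i$ and*
$$
f_i(n,m)=(1+O(\eta))\,\phi_i\,\gamma_i^{\,m}\frac{\tau_i^{\,n-1}}{(n-1)!}\qquad(1\le n\le\bar x_i,\ 0\le m\le N).\tag{3}
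$$

We take $L$ large enough that $\tau_i\ge N$ and $f_i(n,m)\ge\phi_i/2$ for $n\ge1$. The cost enters the main term of (3) only through the factor $\phi_i$, which explains why it does not affect the threshold.

### 4.2 Losing Concavity

#### 4.2.1 Three Collinear States

Fix $i=(a,s)$ and write $\gamma=\gamma_i$ and $\tau=\tau_i$. For an integer $0\le\ell\le m_i^-$, choose an integer vector $w\ge0$ supported on the strictly more popular slots of area $a$, with $|w|=\ell$ and $2w\le\bar x$. For $1\le n<\bar x_i$, consider

$$
y^+=(n+1)1_i,\qquad y=n1_i+w,\qquad y^-=(n-1)1_i+2w .\tag{4}
$$

The state $y$ is the midpoint of $y^+$ and $y^-$. Put $z=\tau/\gamma^\ell$ and

$$
\Psi_n(z)=\frac zn+\frac{n-1}z=2+\frac{(z-n)^2-n}{nz}.\tag{5}
$$

Every $J\neq\{i\}$ that contributes at the states (4) has $p_J>p_i$. Thus, under the hypotheses of Lemma 6 and whenever $\Psi_n(z)\le2$,

$$
\frac{U_k(y^+)+U_k(y^-)}{U_k(y)}=\Psi_n(z)+O(\eta).\tag{6}
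$$

#### 4.2.2 Proof of Theorem 1

*(i)* Take $n=1$ and let $\ell\ge0$ be least such that $z\le\delta_0/\Delta$. Then $\ell\le m_i^-$ and $\ell=O(\log\lambda k)$.

The function $W_k$ is itself a shortfall, for the menu $\{\bar d\}$ and unit margins. Apply (6) to it on the box below $2\cdot1_i+2w$. There $\eta=O(\log^2(\lambda k)/(\lambda k))$. Since $\Psi_1(z)=z$, a sufficiently large $L$ gives
$$W_k(y^+)+W_k(y^-)\le\tfrac32(\delta_0/\Delta)W_k(y).$$
Lemma 5(i) now yields $U_k(y^+)+U_k(y^-)\le\frac32U_k(y)$, which is the first inequality.

At maximum charges, slot $i$ is chosen with probability at most $\lambda p_i$ per step. Hence $W_k(y)\ge(1-\lambda p_i)^k\ge e^{-\tau}$, which gives the second.

*(ii)* If two slots differ in popularity, this follows from (i) for small $c$ and large $L$.

Otherwise, take two slots $i,j$ of one area. Let $\ell$ be the largest non-negative integer with $z=\tau/\gamma^\ell\ge2\ell+4$, and let $n$ be an integer nearest to $z$. Then $\ell=\Theta(\log\lambda k)$ and $2\ell+4\le n=O(\ell)$. Use (4) with $w=\ell1_j$. For small $c$ these states are feasible, and we work on the smallest box containing them and $0$.

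The only new term in (6) comes from $F^{\{j\}}$. Lemma 5(i) gives $\phi_j\le(\Delta/\delta_0)\phi_i$. By (3), the new term is
$$
O\big(\gamma^{n-\ell}(n/\tau)^{n-2\ell}\big)=O\big(\gamma^{\ell}(\gamma n/\tau)^{n-2\ell}\big)=O(\gamma^{-3\ell}),
$$
because $n/\tau\le2\gamma^{-\ell}$. Both this term and $\eta$ are $o(1/\ell)$ as $\lambda k\to\infty$. Meanwhile (5) gives $\Psi_n(z)\le2-3/(4z)$, with $z=O(\ell)$. The ratio is therefore below $2$ for large $L$.

*(iii)* Here $U_k=\delta W_k$ by Lemma 5(i), and Lemma 5(ii) applies. ∎

#### 4.2.3 Proof of Theorem 2(ii)

The hypothesis implies $\bar x_i\ge2$. Take $\ell=m_i^-$, so that $z\le(1-\varepsilon)h(\bar x_i)\le2N$. Choose $n$ as follows.

- If $z\le1$, take $n=1$. Then $\Psi_n(z)\le1$.
- If $1<z\le\bar x_i-1$, take $n$ nearest to $z$. Then $n-(z-n)^2\ge3n/4$.
- If $z>\bar x_i-1$, take $n=\bar x_i-1$. Then $0<z-n\le(1-\varepsilon)\sqrt n$, so $n-(z-n)^2\ge\varepsilon n$.

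In each case $\Psi_n(z)\le2-\varepsilon/(3N)$. Since $\eta\le1/(L_\varepsilon N)$, the ratio (6) is below $2$ for large $L_\varepsilon$. ∎

### 4.3 Regaining Concavity

We must now rule out every violating convex combination. We use a two-dimensional criterion, which is a variant of the midpoint conditions of discrete convex analysis [8].

**Lemma 7.** *A function $f$ on a two-dimensional integer box is convex extensible if, whenever the arguments lie in the box,*
$$
f(n,m-1)+f(n,m+1)\ge2f(n,m),\tag{7}
$$
$$
f(n+1,m')+f(n-1,m'')\ge f(n,\lfloor\mu\rfloor)+f(n,\lceil\mu\rceil),\qquad\mu=\tfrac12(m'+m'').\tag{8}
$$

#### 4.3.1 Proof of Theorem 2(i)

*Step 1: a single term.* Consider $f_i$ on $\{0,\dots,\bar x_i\}\times\{0,\dots,2m_i^+\}$, noting that $2m_i^+\le N$. Write $\gamma=\gamma_i$, $\tau=\tau_i$ and $z=\tau/\gamma^{m_i^+}$.

We first test the main term of (3). For $n\ge1$, the ratio of the two sides of (7) is $(\gamma+\gamma^{-1})/2>1$.

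For (8), divide both sides by $\phi_i\gamma^\mu\tau^{n-1}/(n-1)!$ and put $\sigma=m_i^++(m'-m'')/2\ge0$. By hypothesis $z\ge(1+\varepsilon)(n+\sqrt n)$, so $z/n\ge(n-1)/z$. The left side becomes
$$
\frac zn\gamma^{\sigma}+\frac{n-1}z\gamma^{-\sigma}\ \ge\ \frac{\Psi_n(z)}2\,(\gamma^\sigma+\gamma^{-\sigma}).
$$
The right side becomes $2$ if $\mu$ is an integer. Otherwise it becomes $\gamma^{1/2}+\gamma^{-1/2}$, and then $\sigma\ge1/2$. The ratio of the two sides is thus at least $\Psi_n(z)/2$. Moreover,
$$
\Psi_n(z)-2=\frac{(z-n-\sqrt n)(z-n+\sqrt n)}{nz}\ge\frac{(\varepsilon z/2)(2\sqrt n)}{nz}\ge\frac\varepsilon N .
$$

The relative error in (3) is $O(1/(L_\varepsilon N))$. Hence, for large $L_\varepsilon$, the function $f_i$ satisfies (8), and (7) for $n\ge1$, with additive slack at least $2\kappa\phi_i$. Here $\kappa=c\varepsilon/N$, and we may assume $\kappa\le1/4$. The row $n=0$ is zero and also satisfies (7).

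Raising $f_i$ by $\kappa\phi_i$ at a single point $(n,m)$ with $n\ge1$ therefore preserves (7) and (8). Apply Lemma 7 to the raised function. Every random point $\xi$ of this box with mean $(n,m)$ then satisfies
$$
\mathbb Ef_i(\xi)-f_i(n,m)\ge\kappa\phi_i\Pr\big(\xi\ne(n,m)\big).\tag{9}
$$

*Step 2: adding the terms.* Let $q$ be a random state whose mean is a state $y$, and write $\Gamma(u)=\mathbb Eu(q)-u(y)$. Outside $J_0=\{i:y_i>0\}$, the vector $q$ vanishes almost surely. So only sets $J\subseteq J_0$ contribute. For $i=(a,s)\in J_0$, define the event
$$
\Omega_i=\{q_i\ne y_i\ \text{ or }\ |q_a|\ne|y_a|\}.
$$

Call $i\in J_0$ *leading* if no slot of $J_0$ in its area is strictly less popular. In that case $|q_a|-q_i\le2m_i^+$, and (9) gives
$$
\Gamma(F^{\{i\}})\ge\kappa\phi_i\Pr(\Omega_i).\tag{10}
$$

Next let $j\in J_0$ be non-leading, and let $i$ be a leading slot of the same area $a$. Define $g(n)=f_j(n,\max\{|y_a|-n,0\})$ for $0\le n\le\bar x_j$. By (3), and since $\tau_j/N$ is large,
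$$g(0)=0,\qquad g(1)\ge\phi_j/2,\qquad g(n+1)\ge3g(n).$$
The second differences of $g$ are thus at least $\phi_j/2$. Raising $g(y_j)$ by $\phi_j/4$ preserves convexity, so
$$\mathbb Eg(q_j)-g(y_j)\ge\tfrac14\phi_j\Pr(q_j\ne y_j).$$

Both $\max g=g(\bar x_j)$ and $\phi_j$ are values of the non-negative function $F^{\{j\}}$. Also $F^{\{j\}}(q)=g(q_j)$ when $|q_a|=|y_a|$. As $p_j>p_i$, Lemma 6(ii) gives
$$
\begin{aligned}
\Gamma(F^{\{j\}})&\ge\tfrac14\phi_j\Pr(\Omega_j)-2\|F^{\{j\}}\|\Pr(|q_a|\ne|y_a|)\\
&\ge\kappa\phi_j\Pr(\Omega_j)-2e^{-c\lambda k}\phi_i\Pr(\Omega_i).
\end{aligned}\tag{11}
$$

Finally, let $J$ have at least two elements. Then $p_J>p_i$ for all $i\in J$, and $F^J(q)=F^J(y)$ outside $\bigcup_{i\in J}\Omega_i$. Hence
$$
|\Gamma(F^J)|\le2e^{-c\lambda k}\sum_{i\in J}\phi_i\Pr(\Omega_i).\tag{12}
$$

Summing (10)–(12) yields
$$
\Gamma(U_k)\ge\big(\kappa-O(e^{-c\lambda k})\big)\sum_{i\in J_0}\phi_i\Pr(\Omega_i).
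$$
This is non-negative when $\lambda k\ge L_\varepsilon N^3$ and $L_\varepsilon$ is large. ∎

#### 4.3.2 Proof of Corollary 3

Here $m^-_{a,s}=m^+_{a,s}=(\bar s-s)\bar n/2$ and $N=O(\bar n)$. For large $\bar n$, both $\lambda K$ and $e^{c\bar n}$ exceed $L_\varepsilon N^3$. Use Theorem 1(ii) for $L\le\lambda k<L_\varepsilon N^3$ and Theorem 2 for larger $k$. ∎

### 4.4 Permanent Failure: Proof of Proposition 4

*(i)* Recursion (2) and the operator $P$ now use the mixed choice probabilities. We have $U_k\le P^kU_0\to0$ and $U_k(y)\ge(1-\lambda)^kU_0(y)>0$ for $y\ne0$. Once $\|U_k\|\le1/b$, criterion (13) of the Appendix shows that maximum charges are optimal for each customer type. They are then optimal for the mixture, so eventually $U_{k+1}=PU_k$.

Among non-zero states with $y_1\le1$, the state $(1,0,0)$ has strictly the smallest purchase probability, namely $p=\mathbb E[\omega/(1+\omega)]$. Induction on $|y|$ in the linear recursion shows that the limit $g(y)=\lim_kU_k(y)/U_k(1,0,0)$ exists on these states. It vanishes when $y_1=0$ and satisfies $Pg=(1-\lambda p)g$.

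Suppose that slot 1 and $u\in\{1,2\}$ other slots are open. Type $\omega$ chooses one of the others with probability $\chi_u=uv/(1+\omega+uv)$. The total purchase probability exceeds $p$ by $\mathbb E[\chi_u/(1+\omega)]$. Put
$$\Lambda_u=\frac{\mathbb E\chi_u}{\mathbb E[\chi_u/(1+\omega)]}.$$
The equation for $g$ gives
$$g(1,2,0)=g(1,0,2)=\Lambda_1^2,\qquad g(1,1,1)=\Lambda_1\Lambda_2 .$$

The ratio $\chi_2/\chi_1$ is strictly increasing in $\omega$, while $1/(1+\omega)$ is strictly decreasing. Their covariance under the law of $\omega$ weighted by $\chi_1$ is therefore negative, which says that $\Lambda_2>\Lambda_1$. Thus $2U_k(1,1,1)>U_k(1,2,0)+U_k(1,0,2)$ for all large $k$.

*(ii)* Choose $C$ so that $U_0(0,m)=\epsilon m$ and $U_0(1,m)=1+3m/2$, for a small $\epsilon>0$. Assumption 1 holds. The cost is convex extensible because there are only two rows and each is affine. Put $R=1-\lambda/2$.

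Define $G(0,m)=0$ and $(G(1,m))_{m=0}^3=(1,2,4,11/2)$, so that $G\le U_0$. A sale of slot 2 leaves at least half of $G$. A customer who does not choose slot 2 takes slot 1 with probability at most $1/2$. So $\mathcal B(\alpha G)\ge R\alpha G$ for $\alpha\ge0$, and hence $U_k(1,2)\ge4R^k$.

Always offering both slots gives $\limsup_k U_k(1,1)/R^k\le2$, by the calculation in (i) with $\omega=1$. Closing slot 2 until slot 1 is full gives
$$
U_k(1,3)\le R^k\Big(\frac{11}2+\frac{\epsilon\lambda}2\sum_{j\ge0}R^{-j-1}W_j(0,3)\Big).
$$
The series converges because $v_2>1$. For small $\epsilon$ the bracket is below $6$. Hence $U_k(1,1)+U_k(1,3)<2U_k(1,2)$ for all large $k$. ∎

## 5 Illustrative Example

We take the one-area example of [1], changing only the capacity of slot 1 and the horizon.

| Parameter | Value |
|---|---|
| $\lambda,\ k$ | $0.5,\ 500$ |
| $[\underline d,\bar d],\ r$ | $[0,2],\ 1$ |
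| $\beta_c,\ \beta_1,\ \beta_2,\ b$ | $1,\ 1,\ -1,\ 1$ |
| $\bar x$ | $(50,4)$ |
| $C(x)$ | $2+x_1+2x_2$ |

Here $v_1=1$, $v_2=e^{-2}$, $U_0(y)=2y_1+y_2$ and $\tau_2<31.7$. Put $E=(1-\lambda p_2)^{500}\approx e^{-30.73}$. The Chernoff bound gives
$$\Pr\big(\mathrm{Bin}(500,\tfrac14)\le50\big)\le e^{-36.2}<0.005E.$$
Charging $\bar d$ throughout shows that
$$U_k(0,2)\le(2+\tau_2)E<33.7E,\qquad U_k(50,0)<0.5E.$$

On the states with $y_2\le1$, the function $\gamma_2^{y_1}y_2$ is an eigenfunction of $P$ with eigenvalue $1-\lambda p_2$. Starting from $(25,1)$, both slots are still open at the end with probability below $0.005E$. The final state is therefore $(0,1)$ with probability at least $0.995\gamma_2^{25}E>23.7E$. By Lemma 5(i),
$$2U_k(25,1)>47.4E>U_k(0,2)+U_k(50,0).$$
So $V_t$ is not concave extensible at $x=(25,3)$.

These shortfalls are of order $10^{-12}$, but violations at short horizons can be much larger. Take $b=1$, $U_0(y)=|y|$, $v_1=1$ and $k=4$, and let $v_2\to\infty$ and $\lambda\to1$. The shortfalls at $(2,0)$, $(1,2)$ and $(0,4)$ tend to $3/8$, $1/4$ and $0$, a midpoint violation of $1/16$.

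## 6 Conclusions and Future Work

In the model of [1], with bounded positive margins and large capacities, the value function can be concave extensible at every time step only if the expected number of customers is bounded. Concavity is lost for an exponentially long range of horizons and then regained, whatever the cost. Methods whose validity needs exact concavity thus require a separate justification in that range.

These results concern the exact shape of the value function. At long horizons the violations are exponentially small in absolute terms, and we have not shown that concave approximations lead to poor prices. The constants $L$ and $L_\varepsilon$ have not been computed. The sharp threshold for odd capacities or tied popularities also remains to be found.

## Appendix

### Proof of Lemma 5

We begin with a criterion for maximum charges to be optimal in (2). Fix $u$, $y$ and $a$. For each slot with $y_{a,s}>0$, put $g_s=(Q_au)(y)-u(y-1_{a,s})$. Then $\sum_sv_sg_s=u(y)-(Q_au)(y)$.

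Offer a set $S'$ of these slots at discounts $\sigma_s=\bar d-d_{a,s}\ge0$. The expression in braces in (2) exceeds $(Q_au)(y)$ by
$$
\frac{\sum_sv_sg_s-\sum_{s\in S'}v_se^{b\sigma_s}(g_s-\sigma_s)}{1+\sum_{s\in S'}v_se^{b\sigma_s}}.
$$
If $g\le1/b$, the function $\sigma\mapsto e^{b\sigma}(g-\sigma)$ is non-increasing on $[0,\infty)$. Offering every available slot at $\bar d$ is thus optimal if
$$
\text{all }g_s\le1/b,\quad\text{and either }\infty\notin\mathcal D\text{ or all }g_s\ge0.\tag{13}
$$

*(i)* The upper bound follows from $\mathcal Bu\le Pu$.

For the lower bound we use a discrete form of the Poisson clock representation of logit stock-outs, which [6, Section 1] attributes to Zhou et al. Consider one area with unfilled capacity $y$. Draw independent labels $\xi_1,\xi_2,\dots\in\{0\}\cup S$, with probabilities proportional to $1,v_1,\dots,v_{\bar s}$. For each $s\in S$, discard all occurrences of $s$ after the first $y_s$. The remaining labels have the law of the customers' choices at maximum charges.

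Let $Z_{l,s}$ count the occurrences of $s$ among the first $l$ labels. These labels account for
$$\nu_l(y)=Z_{l,0}+\sum_{s\in S}\min\{Z_{l,s},y_s\}$$
customers. Counting those who leave without buying, the expected unfilled capacity after $n$ customers is
$$
H_n(y)=|y|-n+\sum_{l\ge1}\Pr\big(\xi_l=0,\ \nu_l(y)\le n\big).\tag{14}
$$
For $y_s\ge1$ we have $\nu_l(y-1_s)\le\nu_l(y)\le\nu_l(y-1_s)+1$. Also, $H_n$ is non-increasing in $n$. It follows that
$$H_n(y-1_s)\le H_{n+1}(y)\le H_n(y)\le H_n(y-1_s)+1.$$

Now $W_k(y)=\sum_a\mathbb EH_{B_a}(y_a)$ with $B_a\sim\mathrm{Bin}(k,\lambda\pi(a))$. Therefore
$$(Q_aW_k)(y)-W_k(y-1_{a,s})=\mathbb E\big[H_{B_a+1}(y_a)-H_{B_a}(y_a-1_s)\big]\in[0,1].$$
By (13), $\mathcal B(\delta_0W_k)=\delta_0W_{k+1}$. The lower bound follows from $U_0\ge\delta_0W_0$ and the monotonicity of $\mathcal B$.

*(ii)* If $\lambda(k+1)\le2$, then $\Pr(B_a=j)$ is non-increasing for $j\ge1$. So the linear interpolant $G_a$ of $j\mapsto\Pr(B_a\ge j)$ is convex and non-increasing on $[1,\infty)$. By (14),
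$$\mathbb EH_{B_a}(y)=|y|-\mathbb EB_a+\sum_{l\ge1}\mathbb E\big[G_a(\nu_l(y));\ \xi_l=0\big].$$
The function $\nu_l$ is concave in real $y\ge0$, and is at least $1$ when $\xi_l=0$. Every summand is thus convex.

*(iii)* Let $p=\min_ip_i$. At maximum charges, each step in a non-zero state brings an order with probability at least $\lambda p$. Hence
$$W_k\le N\Pr\big(\mathrm{Bin}(k,\lambda p)<N\big)\le N2^N(1-\lambda p/2)^k.$$
By (i), $0\le U_k\le1/b$ for all $k\ge k_0$, where $k_0=O(N/\lambda)$. Criterion (13) then applies to $u=U_k$. ∎

### Proof of Lemma 6

*An extension operator.* The operators $Q_a$ commute, since they act on different coordinates. Put $\bar v=\sum_sv_s$. We can write $Q_a=D_a(\mathrm{Id}+R_a)$, where $D_a$ is diagonal, $\|D_a^{-1}\|\le1+\bar v$, $\|R_a\|\le\bar v$ and $R_a^{N+1}=0$. Thus $Q_a$ is invertible, with $\|Q_a^{-1}\|\le(1+\bar v)^{N+1}$. The value $(Q_a^{-1}u)(y)$ involves only states below $y$.

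Let $y_J$ denote $y$ with its entries outside $J$ set to zero, and let $m_a$ be the total removed from area $a$. Define
$$
(\mathcal E_Ju)(y)=\Big(\prod_aQ_a^{-m_a}u\Big)(y_J).
$$

We claim that $\mathcal E_J$ commutes with each $Q_a$. Fix $y$ and $a$, and put $u'=\prod_{a'}Q_{a'}^{-m_{a'}}u$. Let $v_{\rm in}$ and $v_{\rm out}$ be the total popularity of the open slots of area $a$ inside and outside $J$. A sale outside $J$ lowers $m_a$ by one, so
$$
(1+v_{\rm in}+v_{\rm out})(Q_a\mathcal E_Ju)(y)=(1+v_{\rm in})(Q_au')(y_J)+v_{\rm out}(Q_au')(y_J).
$$
Since $(Q_au')(y_J)=(\mathcal E_JQ_au)(y)$, the claim follows. Hence $\mathcal E_J$ commutes with $P$. Its norm is $e^{O(N^2)}$.

*(i)* Set $F^\emptyset=0$ and define recursively
$$F^J=\mathcal E_J\Big(U_k-\sum_{J'\subsetneq J}F^{J'}\Big).$$
On states supported in $J$, the operator $\mathcal E_J$ changes nothing, so $U_k=\sum_{J'\subseteq J}F^{J'}$ there. This also holds for $J=\emptyset$, because $U_k(0)=0$. Taking $J=I$ gives the decomposition.

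If area $a$ does not meet $J$, then $Q_a$ acts as the identity on states supported in $J$. This gives the stated dependence.

Let $i\in J$. On states supported in $J\setminus\{i\}$, the terms with $i\in J'\subsetneq J$ vanish by induction, and the other terms with $J'\subsetneq J$ sum to $U_k$. The argument of $\mathcal E_J$ is thus zero on these states. So $F^J(y)=0$ whenever $y_i=0$.

*(ii)* Write $F^J_k$ to show the horizon. For large $L$ we have $k\ge k_0$. Lemma 5(iii) and the commutation give $F_k^J=P^{k-k_0}F^J_{k_0}$, where $\|F^J_{k_0}\|\le e^{O(N^2)}$.

By (i), only trajectories on which all of $J$ stays open contribute. They contain fewer than $N$ orders. While $J$ is open, each step brings an order with probability at least $\lambda p_J$. Using $\lambda p_J/(1-\lambda p_J)\le\lambda\bar v$ and $\lambda k_0=O(N)$, we obtain
$$
\|F_k^J\|\le e^{O(N^2)}\Pr\big(\mathrm{Bin}(k-k_0,\lambda p_J)<N\big)\le e^{O(N^2)}(1+\bar v\lambda k)^N(1-\lambda p_J)^k .
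$$
Lemma 5(i) gives $\phi_i\ge\delta_0(1-\lambda p_i)^k$. Since $\log(1+x)\le\sqrt x$,
$$
\|F_k^J\|/\phi_i\le\exp\big(O(N^2)+N\sqrt{\bar v\lambda k}-(p_J-p_i)\lambda k\big).
$$
This is at most $e^{-c\lambda k}$ when $\lambda k\ge LN^2$ and $L$ is large.

*(iii)* Drop the index $i$ and write $v=v_s$. Encode a function $u$ with $u(0)=0$ on the $i$-th axis by the series $\sum_{n\ge1}u(n1_i)\zeta^{n-1}$, modulo $\zeta^{\bar x_i}$. Then $Q_a$ is multiplication by $(1+v\zeta)/\gamma$, and $P$ is multiplication by $(1-\lambda p)(1+\theta\zeta)$.

Let $\Phi$ be the polynomial of degree below $\bar x_i$ that encodes $U_{k_0}/U_{k_0}(1_i)$. As $F^{\{i\}}=\mathcal E_{\{i\}}U_k$, we may take
$$
f(n,m)=\phi\,\gamma^m\,[\zeta^{n-1}]\,(1+\theta\zeta)^k\,\Xi(\zeta),\qquad
\Xi(\zeta)=\frac{\Phi(\zeta)}{(1+\theta\zeta)^{k_0}(1+v\zeta)^m},
$$
where $[\zeta^{l}]$ extracts a coefficient. Note that $\Xi(0)=1$.

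By Lemma 5(i), the coefficients of $\Phi$ are non-negative and at most those of
$$(\Delta/\delta_0)(1+\theta\zeta)^{k_0}(1-\zeta)^{-2}.$$
Since $\theta\le v$, $\theta k_0=O(N)$ and $m\le N$, the function $\Xi$ is analytic and bounded by a constant on $|\zeta|\le1/(2\gamma N)$. Cauchy's estimate gives $|[\zeta^l]\Xi|\le(c_1N)^l$ for $l\ge1$, with a constant $c_1$.

The constant term of $\Xi$ contributes
$$\binom k{n-1}\theta^{n-1}=\big(1+O(N^2/k)\big)\frac{\tau^{n-1}}{(n-1)!}$$
to the required coefficient. For $1\le l\le n-1$, its term of degree $l$ contributes at most
$$(c_1N)^l\frac{\tau^{n-1-l}}{(n-1-l)!}\le\Big(\frac{c_1N^2}\tau\Big)^l\frac{\tau^{n-1}}{(n-1)!}$$
in absolute value. Summing over $l$ proves (3). ∎

### Proof of Lemma 7

Fix $(n,m)$. By (7), there is a slope $\alpha$ such that $m$ minimises $m'\mapsto f(n,m')-\alpha m'$. Put
$$\psi(n')=\min_{m'}\{f(n',m')-\alpha m'\}.$$
Since $\lfloor\mu\rfloor+\lceil\mu\rceil=m'+m''$, condition (8) shows that $\psi$ is a convex sequence. Let $\alpha'$ be a subgradient of $\psi$ at $n$. Then, throughout the box,
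$$f(n',m')\ge\psi(n')+\alpha m'\ge f(n,m)+\alpha'(n'-n)+\alpha(m'-m).$$
Taking expectations proves convex extensibility. ∎
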